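# Linear Convergence of Projected Subgradient Methods under Relative Weak Convexity: A Proof by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimi and Ahookhosh proved that the projected subgradient algorithm with geometrically decaying step-sizes converges linearly on sharp, relatively weakly convex problems when it starts near the solution set. We give a short, self-contained proof with the same parameter ranges and constants. Each step is cut into two pieces. The first is proportional to the current distance from the solution set and contracts that distance. The second is absorbed by the slack in the bound being proved. The induction then consists of one triangle inequality. The same estimate also yields their distance bounds for the other step-size rules.

**Keywords.** Relative weak convexity, Sharpness, Projected subgradient methods, Linear convergence.

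**Mathematics Subject Classification.** 90C26, 49J52, 65K05.

## 1 Introduction

This paper concerns the constrained problem
$$
\min_{x\in X} f(x). \tag{1.1}
$$
We write $f^*$ for its optimal value, $\mathcal X^*$ for its solution set, and $d(x):=\operatorname{dist}(x;\mathcal X^*)$. The setting is that of Rahimi and Ahookhosh [7]; see Remark 2.1.

**Assumption I (Basic assumptions).** There are constants $\rho,\mu,G_h>0$ and $\nu\in(0,1]$ for which the following hold.

**(a)** The function $h$ is a kernel (Section 2.2), and $X\subseteq\operatorname{int}\operatorname{dom}h$ is closed and convex.

**(b)** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is $\rho$-weakly convex relative to $h$ on $X$, that is, $f+\rho h$ is convex on $X$.

**(c)** The value $f^*$ is finite, $\emptyset\ne\mathcal X^*\neq X$, and $f$ is sharp: $\mu\, d(x)\le f(x)-f^*$ for all $x\in X$.

**(d)** For $\beta\in(0,1]$, let $\mathcal T_\beta:=\{x\in X: d(x)<(\beta\mu/(\rho G_h))^{1/\nu}\}$. The Bregman distance of $h$ satisfies
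$$
\inf_{p\in\operatorname{proj}_{\mathcal X^*}(x)}D_h(p,x)\le G_h\,d(x)^{1+\nu},\qquad \forall x\in\mathcal T_1 .
$$

**(e)** The set $\partial f(x)$ is nonempty for $x\in\mathcal T_1$, and $L:=\sup\{\|\zeta\|:\zeta\in\partial f(x),\ x\in\mathcal T_1\}$ is finite.

For convex objectives, linear convergence of subgradient methods with geometric step-sizes is due to Shor [10] and Goffin [4]. It was extended to weakly convex functions by Davis, Drusvyatskiy, MacPhee, and Paquette [2], and to paraconvex functions in [9]. The relatively weakly convex case is the main convergence result of [7], namely Theorem 4.9 there.

The closest earlier proofs work with a recurrence that is quadratic in the distance $d(x_k)$. This recurrence is not monotone, so the inductive bound cannot simply be substituted into it. In [2, Theorem 5.1] and [7, Theorem 4.9], one maximizes the quadratic over an interval, deals with both endpoints, and then places a constant between the roots of a second quadratic. The recent unified analysis in [8, Theorem 4.7] also uses the recurrence and an endpoint maximization. Kim [5] treats unconstrained problems under an angle condition, and closes the induction by factoring a quadratic in the ratio of the bound to the true distance.

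Steps proportional to the true distance are much easier to analyze, since they contract that distance at once. This is the classical mechanism behind the relaxation method [1] and Polyak's step-size [6]. In [2, Section 5], the likeness of geometric steps to Polyak steps is offered as motivation. Here we turn that likeness into the proof.

### 1.1 Contribution

**(i) A short proof of linear convergence.** We prove [7, Theorem 4.9] in full (Theorem 4.2). Suppose that $d(x_k)\le r$, and write the step-size as $ar$. The hypotheses of the theorem ensure that a step of length $a\,d(x_k)$ contracts the distance by the factor $q$, and that $a\le q$. The actual step is longer by $a(r-d(x_k))$, so
$$
d(x_{k+1})\le q\,d(x_k)+a\big(r-d(x_k)\big)\le qr .
$$
No quadratic has to be maximized, solved, or factored. We also avoid the subdifferential regularity theory and the nonsmooth mean value theorem invoked in [7]. The auxiliary facts in Section 3 are standard, and we include their proofs. Our contribution is the splitting of the step, which we have not found in the earlier proofs.

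**(ii) The other step-size rules.** We recover [7, Theorems 4.4–4.8] in a few lines each, with unchanged constants (Theorems 4.4–4.6). For nonsummable diminishing step-sizes we obtain $d(x_k)\to0$, which [7] proves under the additional assumption of square summability.

### 1.2 Organization

Section 2 fixes notation, and Section 3 derives the properties of $f$ that we need. Section 4 contains the splitting argument and the convergence theorems. The proof of the main theorem is complete at the end of Section 4.1. Section 5 closes the paper.

## 2 Preliminaries

### 2.1 Notation

The space $\mathbb R^n$ carries the Euclidean inner product and norm, and $\operatorname{proj}_S(x)$ is the set of points of $S$ nearest to $x$. Since $X$ is closed and convex, $\operatorname{proj}_X$ is single-valued and nonexpansive. When $f(x)$ is finite, the *Fréchet subdifferential* $\partial f(x)$ consists of the vectors $\zeta$ with
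$$
f(y)\ge f(x)+\langle\zeta,y-x\rangle+o(\|y-x\|)\quad\text{as } y\to x.
$$
It is empty otherwise. We fix $\beta\in(0,1)$ and abbreviate
$$
\tau:=\frac{\mu}{L},\qquad \sigma:=(1-\beta)\tau,\qquad R:=\Big(\frac{\beta\mu}{\rho G_h}\Big)^{1/\nu}.
$$
Every $x\in X$ with $d(x)\le R$ belongs to $\mathcal T_1$.

### 2.2 Bregman distance

A *kernel* is a proper, lower semicontinuous, convex function $h$ that is continuously differentiable on $\operatorname{int}\operatorname{dom}h\neq\emptyset$. Its *Bregman distance* is
$$
D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .
$$
Convexity makes it nonnegative. Hence, for $x,y\in X$,
$$
D_h(y,x)\le D_h(y,x)+D_h(x,y)=\langle\nabla h(x)-\nabla h(y),x-y\rangle. \tag{2.1}
$$

**Remark 2.1 (Comparison of the assumptions).** Assumption I collects Assumptions I and II of [7], without the Legendre property of $h$, which we do not need. It also spells out three conventions used there.

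- The minimizers are feasible, as required in the proof of [7, Lemma 4.1].
- The trivial case $\mathcal X^*=X$ is left aside, as in the proof of [7, Lemma 3.14].
- Subgradients exist on the tube, as the algorithm requires, and $L<\infty$, since otherwise no positive step-size is admissible in [7].

Subgradients exist automatically if $f+\rho h$ is finite and convex on an open convex set containing $X$: subtract $\rho\nabla h(x)$ from a subgradient of that convex function.

## 3 Relatively weakly convex functions near the solution set

Relative weak convexity enters only through the following inequality.

**Lemma 3.1 (Subgradient inequality).** *For $x,y\in X$ and $\zeta\in\partial f(x)$,*
$$
f(x)-f(y)\le\langle\zeta,x-y\rangle+\rho D_h(y,x). \tag{3.1}
$$

*Proof.* The function $\varphi:=f+\rho h$ is convex on $X$. Thus, as $t\downarrow0$,
$$
\varphi(y)-\varphi(x)\ge\frac{\varphi(x+t(y-x))-\varphi(x)}{t}\ge\langle\zeta+\rho\nabla h(x),y-x\rangle+o(1).
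$$
Take the limit and rearrange. ∎

We apply (3.1) first along a subdivided segment and then between its endpoints. The second application is the usual one; cf. [2, Lemma 4.1] and [7, Lemma 4.1].

**Lemma 3.2 (Geometry of the tube).** *The set $\mathcal X^*$ is closed, and the following hold.*

**(a)** *We have $f(x)-f^*\le L\,d(x)$ for all $x\in\mathcal T_1$. Consequently, $0<\tau\le1$.*

**(b)** *If $x\in X$ and $d(x)\le R$, there is $p\in\operatorname{proj}_{\mathcal X^*}(x)$ such that*
$$
\langle\zeta,x-p\rangle\ge(1-\beta)\big(f(x)-f^*\big)\ge(1-\beta)\mu\, d(x),\qquad\forall\zeta\in\partial f(x).
$$

*Proof.* A point in the closure of $\mathcal X^*$ lies in $\mathcal T_1$. There $f$ has a subgradient and is therefore lower semicontinuous, so the point belongs to $\mathcal X^*$.

Now fix $x\in\mathcal T_1$, and let $p$ minimize the continuous function $D_h(\cdot,x)$ over the nonempty compact set $\operatorname{proj}_{\mathcal X^*}(x)$.

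(a) The points $z_i:=p+\frac iN(x-p)$, $0\le i\le N$, lie in $\mathcal T_1$. By (3.1) and (2.1),
$$
f(z_i)-f(z_{i-1})\le\frac{L\,d(x)}N+\frac\rho N\langle\nabla h(z_i)-\nabla h(z_{i-1}),x-p\rangle .
$$
Summing gives $f(x)-f^*\le L\,d(x)+\frac\rho N\langle\nabla h(x)-\nabla h(p),x-p\rangle$, and we let $N\to\infty$. Since $X$ is convex and differs from $\mathcal X^*$, some $x\in\mathcal T_1$ has $d(x)>0$. Sharpness at that point gives $\mu\le L$.

(b) Assumption I(d), the bound $d(x)\le R$, and sharpness give
$$
\rho D_h(p,x)\le\rho G_h\,d(x)^{1+\nu}\le\beta\mu\,d(x)\le\beta\big(f(x)-f^*\big).
$$
Insert this into (3.1) with $y=p$. ∎

## 4 Projected subgradient algorithm

We study the method of [7]. As there, a zero subgradient leaves the iterate unchanged.

> **Algorithm 1: PSGA (Projected Subgradient Algorithm)**
>
> **Input:** $x_0\in\mathcal T_\beta$ and step-sizes $\alpha_k>0$.
>
> **For** $k=0,1,2,\dots$
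> 1. Pick $\zeta_k\in\partial f(x_k)$. Put $u_k:=\zeta_k/\|\zeta_k\|$, or $u_k:=0$ if $\zeta_k=0$.
> 2. Put $x_{k+1}:=\operatorname{proj}_X(x_k-\alpha_ku_k)$.

Write $d_k:=d(x_k)$. Each proof below shows that $d_k\le R$ for all $k$, so the iteration is well defined. For $a>0$, set
$$
\kappa(a):=\sqrt{1-2\sigma a+a^2}=\sqrt{1-\sigma^2+(\sigma-a)^2}.
$$
The next lemma splits a step into a contracting part and an overshoot.

**Lemma 4.1 (Basic inequality).** *Let $0<r\le R$, $d_k\le r$, and $a:=\alpha_k/r$. Then*
$$
d_{k+1}\le\kappa(a)\,d_k+a\,(r-d_k). \tag{4.1}
$$

*Proof.* Let $p$ be given by Lemma 3.2(b) at $x_k$. Then $\langle u_k,x_k-p\rangle\ge\sigma d_k$. Indeed, if $\zeta_k\ne0$ we divide by $\|\zeta_k\|\le L$, and if $\zeta_k=0$ the lemma forces $d_k=0$. The shortened step $y:=x_k-a\,d_ku_k$ therefore satisfies
$$
\|y-p\|^2\le(1-2\sigma a+a^2)\,d_k^2=\kappa(a)^2d_k^2 .
$$
Since $\operatorname{proj}_X$ is nonexpansive and fixes $p$,
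$$
d_{k+1}\le\|x_k-a\,r\,u_k-p\|\le\|y-p\|+a(r-d_k)\le\kappa(a)\,d_k+a(r-d_k).\qquad∎
$$

### 4.1 PSGA with geometrically decaying step-sizes

We can now prove the main theorem, which is [7, Theorem 4.9] written in terms of $\sigma$ and $R$.

**Theorem 4.2 (Linear convergence of PSGA).** *Let $\beta\in[1-1/\sqrt2,\,1)$, $\gamma\in(0,1)$, and $0<\lambda\le\sigma R$. Define*
$$
q:=\sqrt{1-\gamma\sigma^2},\qquad A:=\max\{\lambda/\sigma,\ d_0\}.
$$
*Run PSGA with $\alpha_k=\lambda q^k$ from a point $x_0\in\mathcal T_\beta$ such that*
$$
d_0\le\frac{\lambda}{\sigma-\sqrt{\sigma^2-(1-q^2)}} .
$$
*Then $x_k$ converges to some $x^*\in\mathcal X^*$, and for every $k\ge0$,*
$$
d_k\le Aq^k,\qquad f(x_k)-f^*\le LAq^k,\qquad\|x_k-x^*\|\le\frac{\lambda q^k}{1-q}.
$$

*Proof.* Put $a:=\lambda/A$ and $s:=\sqrt{\sigma^2-(1-q^2)}=\sigma\sqrt{1-\gamma}$. The hypotheses give $A\le R$ and $\sigma-s\le a\le\sigma$. Since $\tau\le1$, they also give $\sigma^2\le\frac12$. Hence
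$$
\kappa(a)^2\le1-\sigma^2+s^2=q^2\qquad\text{and}\qquad a^2\le\tfrac12\le q^2 .
$$
We have $d_0\le A$. If $d_k\le Aq^k$, then Lemma 4.1 with $r=Aq^k$ yields
$$
d_{k+1}\le q\,d_k+q\,(Aq^k-d_k)=Aq^{k+1}.
$$
This proves the first estimate, and Lemma 3.2(a) gives the second. Finally, $\|x_{i+1}-x_i\|\le\lambda q^i$. Thus $x_k$ has a limit $x^*$ with $\|x_k-x^*\|\le\sum_{i\ge k}\lambda q^i=\lambda q^k/(1-q)$. The limit lies in the closed set $\mathcal X^*$ because $d_k\to0$. ∎

**Remark 4.3 (Role of the bound on $\beta$).** The lower bound on $\beta$ was used only to obtain $a\le q$. The theorem therefore holds for every $\beta\in(0,1)$ provided that $\lambda\le qA$. This proviso cannot be dropped. For $f(x)=|x|$ and $h(x)=x^2$ on $X=\mathbb R$, the choices $x_0=0$ and $\zeta_0=1$ give $d_1=\lambda$, so $d_1\le Aq$ holds exactly when $\lambda\le qA$.

### 4.2 PSGA with constant and diminishing step-sizes

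Here $\beta\in(0,1)$ is arbitrary. Under the hypotheses of Lemma 4.1, inequality (4.1) implies
$$
d_{k+1}\le\max\{r\kappa(\alpha_k/r),\ \alpha_k\}. \tag{4.2}
$$
This is the bound that [7] reaches by endpoint maximization. Since $\kappa(a)\le1$ for $a\le2\sigma$, induction with $r=R$ shows that
$$
\alpha_k\le\min\{1,2\sigma\}R\ \text{ for all }k\quad\Longrightarrow\quad d_k\le R\ \text{ for all }k. \tag{4.3}
$$
The remaining distance estimates follow from other choices of $r$. We begin with [7, Theorems 4.4 and 4.5].

**Theorem 4.4 (Constant step-size).** *Run PSGA with $\alpha_k=\alpha$.*

**(a)** *Let $\alpha\le2\sigma R/\sqrt{1+4\sigma^2}$, $D_*:=\alpha/(2\sigma)$, and $q:=1-\sigma\alpha/R$. Then $0<q<1$ and*
$$
d_k^2-D_*^2\le\max\{(d_0^2-D_*^2)q^k,\ \alpha^2\},\qquad\forall k\ge0 .
$$

**(b)** *If $\alpha\le\min\{1,2\sigma\}R$ and $k+1\ge R^2/\alpha^2$, then $\min_{0\le i\le k}f(x_i)-f^*\le L\alpha/(1-\beta)$.*

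*Proof.* (a) The bound on $\alpha$ says that $D_*^2+\alpha^2\le R^2$, so $0<q<1$. Define $r_k>0$ by
$$
r_k^2:=D_*^2+\max\{(d_0^2-D_*^2)q^k,\ \alpha^2\}.
$$
Then $d_0\le r_0$ and $\max\{D_*,\alpha\}\le r_k\le R$. Moreover,
$$
r_k^2\kappa(\alpha/r_k)^2-D_*^2=(r_k^2-D_*^2)\Big(1-\frac{2\sigma\alpha}{r_k+D_*}\Big)\le q\,(r_k^2-D_*^2)\le r_{k+1}^2-D_*^2 .
$$
By (4.2) and induction, $d_k\le r_k$.

(b) By (4.3), Lemma 3.2(b) applies at each $x_i$ and supplies a point $p_i$. If the claim failed, that lemma would give $\langle u_i,x_i-p_i\rangle>\alpha$ for all $i\le k$. Then $d_{i+1}^2\le\|x_i-\alpha u_i-p_i\|^2<d_i^2-\alpha^2$. Summing gives $d_{k+1}^2<R^2-(k+1)\alpha^2\le0$, which is impossible. ∎

The next result contains both [7, Theorem 4.6] and [7, Theorem 4.7]. Its last step is a familiar trapping argument; see [3, Theorem 11] for the convex case with constant steps.

**Theorem 4.5 (Nonsummable diminishing step-sizes).** *Run PSGA with $\alpha_k\le\min\{1,2\sigma\}R$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. Then $d_k\to0$, $f(x_k)\to f^*$, and every cluster point of $(x_k)$ lies in $\mathcal X^*$.*

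*Proof.* By (4.3), $d_k\le R$. Fix $\varepsilon\in(0,R]$. For all large $k$ we have $\alpha_k\le\sigma\varepsilon$, and (4.2) with $r=\max\{d_k,\varepsilon\}$ gives
$$
d_{k+1}^2\le\max\{r^2-\sigma\varepsilon\alpha_k,\ \varepsilon^2\}=\max\{d_k^2-\sigma\varepsilon\alpha_k,\ \varepsilon^2\}.
$$
Since $\sum_k\alpha_k=\infty$, the sequence $d_k$ enters $[0,\varepsilon]$ and stays there. Thus $d_k\to0$, and Lemma 3.2 gives the other claims. ∎

Finally, we recover [7, Theorem 4.8].

**Theorem 4.6 (Polynomially decaying step-sizes).** *Let $\theta\in(0,1)$ and $\lambda>0$, and define*
$$
A:=2^\theta\lambda\sqrt{\sigma^{-2}+1},\qquad k_0:=\max\Big\{\frac{2\theta A}{\sigma\lambda},\ \Big(\frac AR\Big)^{1/\theta},\ 1\Big\}.
$$
*Run PSGA with $\alpha_k=\lambda(k+k_0)^{-\theta}$ and $d_0\le Ak_0^{-\theta}$. Then, for every $k\ge0$,*
$$
d_k\le A(k+k_0)^{-\theta},\qquad f(x_k)-f^*\le LA(k+k_0)^{-\theta}.
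$$

*Proof.* Put $t:=k+k_0$ and $r_k:=At^{-\theta}\le R$. Then $a:=\alpha_k/r_k=\lambda/A\le2^{-\theta}\sigma$, and $r_{k+1}/r_k=(1+1/t)^{-\theta}\ge2^{-\theta}\ge a$. Since $t\ge2\theta/(\sigma a)$, Bernoulli's inequality gives
$$
\kappa(a)^2\le1-\sigma a\le1-\frac{2\theta}t\le\Big(1+\frac1t\Big)^{-2\theta}=\frac{r_{k+1}^2}{r_k^2}.
$$
By (4.2) and induction, $d_k\le r_k$. Lemma 3.2(a) bounds the objective gap. ∎

## 5 Concluding remarks

A geometrically decaying step is a contracting step of Polyak type followed by an overshoot. The overshoot is proportional to the amount by which the iterate is ahead of its guaranteed bound. This observation reduces the linear convergence theorem of [7] to a triangle inequality, and it explains the two less transparent hypotheses of that theorem. The bound on the initial distance makes the first piece contract by the factor $q$. The lower bound on $\beta$ makes the overshoot fit within the available slack.
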